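# Arm-Wise Ceilings and Relapse Cascades in Softmax Gradient Bandits

Claude

*Autonomous unpublished manuscript*

## Abstract

A softmax gradient bandit with a large learning rate has polynomial expected regret, although almost every trajectory pulls each suboptimal arm only logarithmically often. The regret does not say which arms receive the excess pulls. For $K$ bounded IID arms with distinct positive means, we show that each suboptimal arm $a$ has its own ceiling $\eta_a$. Below it, the arm receives $\log T/(K\eta\Delta_a)$ pulls to leading order in $L^1$, even when the regret is already polynomial. Above it, the expected count is $T^{1-\eta_a/\eta+o(1)}$. The ceiling is the length of a shortest path in an explicit graph on the arms. That path can be long: the cheapest way to be trapped by a poor arm may be to learn and then abandon a sequence of other arms. These results follow from an exact power-law tail index, valid at every fixed rate, for the total time that an arm has the largest logit. The index also gives the growth exponent of every moment of every suboptimal pull count.

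## 1 Introduction

The softmax gradient bandit is the one-state form of REINFORCE (Williams, 1992). At any fixed learning rate it finds the best arm almost surely (Mei et al., 2024; Robertson et al., 2025). Its expected regret nevertheless becomes polynomial when the rate is too large (Baudry et al., 2025). Anonymous (2027) locates this transition exactly over a class of instances. Below the class ceiling, that paper also proves an allocation law: the pull count of arm $a$, divided by $\log T$, converges in $L^1$ to $1/(K\eta\Delta_a)$.

The law concerns each arm separately, but its hypothesis is one ceiling for all arms. We ask: **at what learning rate does the allocation law fail for a given arm?** A learner trapped by the runner-up may be tolerable where one trapped by the worst arm is not. Total regret cannot separate these cases, because the runner-up turns out to carry its entire polynomial leading term.

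A natural guess is that arm $a$ captures the policy when all better arms are unlucky at the start. The ceiling would then be a sum over those arms. This guess is false, already for three Bernoulli arms.

**Contributions.**

- **One ceiling for each arm.** We compute the rate $\eta_a$ that separates the $L^1$ allocation law from polynomial expected pulls, and the exponent above it. The ceiling solves a shortest-path problem (Section 4).
- **Exact tails at every rate.** The total time that arm $a$ leads has an explicit tail index $\beta_a$. It determines all moment exponents and gives the allocation law in $L^m$ for $m<\beta_a$ (Section 5).
- **Indirect routes to poor arms.** A shortest route can contain arbitrarily many changes of leader. It can also pass through an arm worse than its destination (Section 6).

**The mechanism behind the results.** An arm's logit moves at a speed proportional to its probability. On the logarithmic scale, only the leader and its closest rivals move, and all lower arms are frozen. Once the best arm has been pushed down, two other arms can exchange the lead while it stays frozen. The probability cost of suppressing the best arm is then paid only once.

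## 2 Model and the arm-wise question

There are $K\ge2$ arms with independent IID reward streams, $|Y^{(i)}|\le M$, and means
$$\mu_1>\mu_2>\dots>\mu_K>0.$$
Rewards may take either sign. The model includes $[0,1]$-valued rewards with distinct nonzero means. A constant baseline below all means can be absorbed into the rewards. For fixed $\eta>0$ and deterministic $\theta_0\in\mathbb R^K$,
$$p_t=\operatorname{softmax}(\theta_t),\qquad I_t\sim p_t,\qquad \theta_{t+1}=\theta_t+\eta Y_t(e_{I_t}-p_t),\tag{1}$$
where $Y_t$ is the observed reward. The logit sum is conserved, and we normalize it to zero.

**Pulls and leadership.** Put $\Delta_a=\mu_1-\mu_a$. The *leader* $J_t$ is the arm with the largest logit, with ties broken by index. Define
$$N_a(T)=\sum_{t<T}\mathbf 1_{\{I_t=a\}},\qquad D_a=\sum_{t\ge0}\mathbf 1_{\{J_t=a\}}.$$
A *relapse* is a change of leader to a worse arm. The instance, rate and initialization stay fixed in all limits.

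**Pairwise roots.** For $i\ne j$, let
$$\phi_{ij}(\lambda)=\mathbb E e^{\lambda Y^{(i)}}-1-\lambda\mu_j.\tag{2}$$
This function is strictly convex, vanishes at zero and has slope $\mu_i-\mu_j$ there. Positivity of the means makes it diverge in both directions. It therefore has one nonzero root, which is negative for $i<j$ and positive for $i>j$. Let $\lambda_{ij}$ be the absolute value of that root, and put $\kappa_{ij}=\lambda_{ij}/\eta$.

## 3 Positioning relative to prior work

**Regret ceilings aggregate the arms.** Baudry et al. (2025), Lattimore (2026) and Jia & Ouyang (2026) relate the learning rate to total regret. The closest work is Anonymous (2027), whose $L^1$ allocation law holds below its class ceiling. Its Appendix A.7 uses the root $\lambda_{12}$ to prove polynomial regret for $\eta>\lambda_{12}/K$. This is the lower bound in our case $a=2$. We know of no earlier determination of the ceilings for $a\ge3$, where relapses enter.

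**Individual tails are known for other algorithms.** Fan & Glynn (2024) study tails of individual pull counts for optimized UCB-type policies, and Panda & Agrawal (2026) treat more general rewards. The exponents of Fan & Glynn are sums over the better arms. Such a sum appears here as the cost of a route without relapses.

**What is imported.** We use two results without proof.

- Mei et al. (2024, Theorem 2) show that $p_{1,t}\to1$ almost surely under (1), for bounded rewards, distinct means and every fixed $\eta>0$.
- Anonymous (2027, Lemmas 6–7, applied as in Appendix A.8) shows that this convergence implies
$$N_a(T)/\log T\longrightarrow 1/(K\eta\Delta_a)\quad\text{a.s.},\qquad a>1.\tag{3}$$

Several techniques also have precedents. The inverse-logit bound in Lemma 3 appears in Lattimore (2026) and Anonymous (2027). Our independent clocks follow the idea of Rubin's embedding (Davis, 1990), with the time change of Lamperti (1972). Near-coincidence of independent explosion times produces heavy tails in nonlinear urns (Oliveira, 2009; Gottfried & Grosskinsky, 2024). Minimizing costs over chains of transitions follows Freidlin & Wentzell (2012).

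## 4 One ceiling for each arm

A *route to $a$* is a sequence of arms $a_0,\dots,a_r=a$, with $r\ge0$ and consecutive terms distinct. Define entry and transition costs
$$\ell_k=\frac1K\sum_{i<k}\lambda_{ik},\qquad d_{jk}=\begin{cases}(\lambda_{jk}+\lambda_{kj})/2,&j<k,\\0,&j>k,\end{cases}$$
and set
$$\eta_a=\min_{\text{routes to }a}\Big\{\ell_{a_0}+\sum_{s=1}^r d_{a_{s-1}a_s}\Big\}.\tag{4}$$

**Theorem 1 (Arm-wise ceilings).** *Let $a>1$.*

1. *If $\eta<\eta_a$, then $\mathbb ED_a<\infty$ and $N_a(T)/\log T\to1/(K\eta\Delta_a)$ in $L^1$.*
2. *If $\eta\ge\eta_a$, then $\mathbb EN_a(T)=T^{1-\eta_a/\eta+o(1)}$.*

*Moreover, $\lambda_{12}/K=\eta_2<\eta_3\le\dots\le\eta_K$.*

The allocation law thus fails in order of rank. For $K\ge3$, there is always an interval of rates on which the regret is polynomial while every arm after the runner-up keeps its logarithmic coefficient in expectation.

**Reading the costs.** Measure logits in units of $\log T$. A trap that lasts $T$ rounds needs a lead of one unit. To create it from the start, all rivals must fall by $1/K$. Only the better arms resist this fall, which gives the cost $\ell_k/\eta$.

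In a relapse from $j$ to $k$, the two logits meet halfway. Arm $k$ first rises by $1/2$ against its drift, and arm $j$ then falls by $1/2$ against its drift. This gives $d_{jk}/\eta$. Moving to a better arm is free.

**Ceilings for prescribed means.** A mean-preserving spread increases (2) and so decreases every $\lambda_{ij}$. Among $[0,1]$-valued laws with given means, Bernoulli rewards therefore minimize all the ceilings at once.

## 5 Exact tails at every learning rate

Below an arm's ceiling, a further mechanism can determine its tail: several rivals may climb together. For $B\subseteq[K]$ with $j\in B$ and $|B|\ge2$, define
$$\operatorname{dn}(j,B)=\sum_{i\in B,\ i<j}\kappa_{ij},\qquad \operatorname{up}(j,B)=|B|-2+\sum_{i\in B,\ i>j}\kappa_{ij}.$$
For $j\ne k$ and every arm $a$, put
$$\chi_{jk}=\min_{B\supseteq\{j,k\}}\frac{\operatorname{up}(j,B)+\operatorname{dn}(k,B)}{|B|},\qquad
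\beta_a=\min_{\text{routes to }a}\Big\{\frac{\ell_{a_0}}\eta+\sum_{s=1}^r\chi_{a_{s-1}a_s}\Big\}.\tag{5}$$

**Theorem 2 (Tail index and moments).** *For every $\eta>0$ and $a>1$,*
$$\mathbb P(D_a\ge n)=n^{-\beta_a+o(1)}.$$
*For every $m>0$,*
$$\mathbb E[N_a(T)^m]=T^{(m-\beta_a)_++o(1)}.$$
*If $m<\beta_a$, the limit (3) holds in $L^m$.*

A larger set $B$ meets the leader at a lower level, which shortens both the climb and the descent. However, the rivals must arrive at nearly the same time, and the term $|B|-2$ is the cost of this coincidence. Because of that term, joint climbs cannot improve a route of cost at most one. They are therefore absent from Theorem 1.

**Proof idea.** The argument has three steps.

*Under one leader: separate the arms.* Each rival follows an independent compound Poisson process, run for a time equal to its accumulated probability. Exponential martingales give the roots (2). A clock common to all arms turns a joint climb into a coincidence of independent random variables (Appendices A and B.1).

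*Across leaders: pair level crossings.* The second-largest logit may cross a level many times. Between an upcrossing and the next downcrossing, the set of arms above that level cannot change. Each such pair pays for one transition in (5). Integration over levels shows that no trajectory beats the shortest route (Appendix B).

*Along a route: construct the trajectory.* We realize each climb and descent in thin layers, losing only a constant factor of probability per layer (Appendix C). Appendix D combines the bounds.

## 6 Examples: shortcuts, detours and joint climbs

For a Bernoulli arm $i$, $\lambda_{ij}=|x|$, where $(e^x-1)/x=\mu_j/\mu_i$. The numbers below are rounded values of the formulas.

**A relapse beats direct capture.** Take Bernoulli means $(0.8,0.1,0.05)$. Then $\lambda_{12}=8.00$, $\lambda_{13}=16.00$, $\lambda_{23}=1.59$ and $\lambda_{32}=1.26$. Hence
$$\eta_2=2.67,\qquad \eta_3=\ell_2+d_{23}=4.09<\ell_3=5.86.$$
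At $\eta=3$, the regret exponent is $0.11$, yet $\mathbb EN_3(T)\sim(\log T)/6.75$. At $\eta=5$, arm 3 has exponent $0.18$, although the direct route alone would predict a logarithmic count.

**A worse arm can set the ceiling.** Make arm 3 deterministic and add a Bernoulli arm of mean $0.04$. The shortest route to arm 3 becomes $2\to4\to3$, and $\eta_3=\eta_4=3.92$. Making arm 4 deterministic as well raises $\eta_3$ to $4.40$.

**Cascades can be long.** Take Bernoulli means $\mu_i=2^{-i}$. The route $1\to2\to\dots\to K$ costs less than $1.43K$. The inequality $1-e^{-x}\ge x/(1+x)$ gives $\lambda_{jk}\ge2^{k-j}-1$ for $j<k$, so $\ell_K$ is exponential in $K$. A shortest route must enter at rank $O(\log K)$ and drop $O(\log K)$ ranks at a time. It therefore contains $\Omega(K/\log K)$ relapses.

**Joint climbs can be optimal.** Take Bernoulli means $(0.8,0.1,0.0125,0.01)$ and $\eta=1$. The transition $2\to3$ costs $5.66$ with $B=\{2,3\}$ and $5.31$ with $B=\{2,3,4\}$. Here $\beta_3=7.31$, and arm 4 lowers the index without appearing on the route.

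## 7 Discussion and limitations

At $\eta=\eta_a$, we obtain only $\mathbb EN_a(T)=T^{o(1)}$. We do not determine whether each arm has a critical expectation defect like the two-arm defect of Anonymous (2027).

Both assumptions on the means are used. Distinctness bounds the total motion of the logits by $O(\log T)$. Positivity makes an unpulled rival sink. Under a leader with negative mean, unpulled arms with equal logits rise together without any coincidence of timing, so our bound on joint climbs does not apply. We make no claim for negative or tied means, or for adaptive rates and baselines.

## A Clocks and a Poisson approximation

We write $\mathbb E_t$ for expectation given the history before round $t$. Constants $C$ may change from line to line. In Lemmas 4, 5, 8 and 9, constants and thresholds depend only on the reward laws and $\eta$. Those lemmas can therefore be applied from any state.

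### A.1 The activity clock

The *lead* $\gamma_t$ is the difference between the two largest logits. Put
$$q_t=1-p_{J_t,t},\qquad \Lambda_t=\sum_{s<t}\big(q_s+\mathbf 1_{\{I_s\ne J_s\}}\big).$$
The increments of $\Lambda$ lie in $(0,2]$, and
$$\tfrac12e^{-\gamma_t}\le q_t\le Ke^{-\gamma_t},\qquad \|\theta_{t+1}-\theta_t\|_\infty\le\eta M(\Lambda_{t+1}-\Lambda_t).\tag{6}$$
Also $\Lambda_\infty=\infty$. Otherwise the logits would converge and $q_t$ would stay bounded away from zero, a contradiction.

**Lemma 3.** *There is $\varepsilon>0$ with $\mathbb Ee^{\varepsilon\Lambda_T}\le C\sqrt T$ for all $T\ge1$.*

*Proof.* Let $v_t=\sum_{i<k}p_{i,t}p_{k,t}(\mu_i-\mu_k)^2$. Distinct means give $v_t\ge q_t/C$. The increment of $\mu\cdot\theta_t$ is bounded, with conditional mean $\eta v_t$ and second moment at most $\eta^2M^2v_t$. For a small $\nu\in(0,1/(KM)]$, Taylor expansion gives
$$\mathbb E_te^{-2\nu\mu\cdot(\theta_{t+1}-\theta_t)}\le e^{-q_t/C}.$$
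Also $\mathbb E_te^{4\varepsilon(\Lambda_{t+1}-\Lambda_t)}\le\exp((4\varepsilon+e^{4\varepsilon}-1)q_t)$. By Cauchy–Schwarz, $e^{2\varepsilon\Lambda_t-\nu\mu\cdot\theta_t}$ is a supermartingale for small $\varepsilon$.

Next, $\mathbb E_t|\theta_{i,t+1}-\theta_{i,t}|\le2\eta Mp_{i,t}$ and $e^{-\theta_{i,t}}p_{i,t}\le1$. Hence $\mathbb Ee^{-\theta_{i,T}}\le CT$. The zero sum gives
$$\nu\mu\cdot\theta=\nu\sum_i(\mu_1-\mu_i)(-\theta_i)\le\max_i(-\theta_i),$$
so $\mathbb Ee^{\nu\mu\cdot\theta_T}\le CT$. A second use of Cauchy–Schwarz finishes the proof. □

Thus $\Lambda_T/\log T$ is bounded in every $L^m$ for $T\ge2$. A large enough $S$ makes $\mathbb P(\Lambda_T>S\log T)$ decay faster than any prescribed power of $T$.

### A.2 Independent rivals under a fixed leader

Fix an arm $j$, a level $y\in\mathbb R$ and a height $h>0$. Put $c=\eta\mu_j>0$ and $G=14+K+\sum_{i\ne k}\kappa_{ik}$, summing over all ordered pairs. Define
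$$z_i=e^{y-\theta_{i,0}},\qquad \rho_{i,t}=\sum_{s<t}p_{i,s},\qquad \tau_t=\sum_{s<t}\frac{e^y}{\sum_ke^{\theta_{k,s}}}=\sum_{s<t}e^{y-\theta_{i,s}}p_{i,s}.\tag{7}$$
The last identity holds for every $i$. Call a time $t$ *quiet* if, for all $s<t$,
$$\theta_{j,s}\ge y+Gh,\qquad \max_{i\ne j}\theta_{i,s}\le y+2h,\qquad \Lambda_s\le h^2,\qquad \tau_s\le e^{2h}.$$

For $i\ne j$, take independent unit-rate Poisson processes $\Pi_i$ with IID marks $Y^{(i)}_n$ drawn from the law of arm $i$. Set
$$\xi_i(\rho)=c\rho-\eta\sum_{n\le\Pi_i(\rho)}Y^{(i)}_n,\qquad F_i(\rho)=\int_0^\rho e^{\xi_i(s)}\,ds.$$

**Lemma 4 (Coupling).** *For large $h$, the algorithm can be coupled with these processes so that, outside an event of probability at most $e^{-(G-13)h}$, every quiet $t$ and every $i\ne j$ satisfy*
$$N_i(t)=\Pi_i(\rho_{i,t}),\qquad|\theta_{i,t}-\theta_{i,0}+\xi_i(\rho_{i,t})|\le e^{-5h},\qquad|z_iF_i(\rho_{i,t})-\tau_t|\le e^{-2h}.\tag{8}$$

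*Proof.* Consider the rounds $s$ for which $s+1$ is quiet, a condition known before round $s$. Their values of $q_s^2$ sum to at most $\Sigma=K(h^2+2)e^{-(G-2)h}$.

In such a round, reveal the marked arrivals of each $\Pi_i$ on $(\rho_{i,s},\rho_{i,s+1}]$. These intervals are determined by what has been revealed already, so the new arrivals are conditionally Poisson. Their total number has mean $q_s$, and each belongs to arm $i$ with probability $p_{i,s}/q_s$.

The Poisson and Bernoulli laws of mean $q_s$ differ by at most $q_s^2$ in total variation. Using extra randomness, we can therefore draw $(I_s,Y_s)$ with its correct conditional law so that rival pulls and rewards match the arrivals and marks, except with probability $q_s^2$. The total probability of a mismatch is at most $\Sigma$.

Without a mismatch, (1) gives
$$\theta_{i,t}-\theta_{i,0}+\xi_i(\rho_{i,t})=\eta\sum_{s<t}p_{i,s}(\mu_j-Y_s).$$
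Each summand has conditional mean and variance $O(q_s^2)$. By Doob's inequality, the sum exceeds $e^{-5h}$ in absolute value at some quiet time with probability at most $C\Sigma e^{10h}$. This proves the probability bound and the first two claims.

On an interval $(\rho_{i,s},\rho_{i,s+1}]$ without an arrival, $z_ie^{\xi_i}=e^{y-\theta_{i,s}}(1+O(e^{-5h}))$. On an interval with one arrival, $z_ie^{\xi_i}=O(e^{y-\theta_{i,s}})$. There are at most $h^2+2$ intervals of the second kind, and each increment of $\tau$ is at most $e^{-Gh}$. Comparison with (7) bounds the last error in (8) by $O(e^{-3h}+h^2e^{-Gh})$. □

**Two exponential tilts.** We have $\mathbb Ee^{-v\xi_i(\rho)}=e^{\rho\phi_{ij}(\eta v)}$. Put
$$\kappa_i^+=\kappa_{ij}\mathbf 1_{\{i>j\}},\qquad \kappa_i^-=\kappa_{ij}\mathbf 1_{\{i<j\}}.$$
Then $e^{-v\xi_i}$ is a mean-one martingale for $v=\kappa_i^+$ and for $v=-\kappa_i^-$. Under the corresponding tilted law $\mathbb Q$, the process $\xi_i$ is again compound Poisson with slope $c$ and jumps bounded by $\eta M$. Its mean per unit time is $-\eta\phi_{ij}'(\eta v)$. At a finite stopping time $\sigma$, $d\mathbb P/d\mathbb Q=e^{v\xi_i(\sigma)}$.

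By strict convexity, the *climbing tilt* $v=\kappa_i^+$ gives $\xi_i$ a negative mean. The *descending tilt* $v=-\kappa_i^-$ gives it a positive mean.

## B No trajectory is cheaper than the shortest route

### B.1 The cost of one layer

**Lemma 5.** *Let $A\subseteq[K]\setminus\{j\}$ be nonempty and $B=A\cup\{j\}$. The following bounds hold as $h\to\infty$.*

*(a) If $\theta_{i,0}\ge y$ for all $i\in A$, then*
$$\mathbb P\big(\max_{i\in A}\theta_{i,t}\le y-h\text{ at some quiet }t\big)\le e^{-h\operatorname{dn}(j,B)+o(h)}.$$

*(b) If $\theta_{i,0}\le y$ for all $i\in A$, then*
$$\mathbb P\big(\min_{i\in A}\theta_{i,t}\ge y+h\text{ at some quiet }t\big)\le e^{-h\operatorname{up}(j,B)+o(h)}.$$

*Proof.* The choice of $G$ makes the exceptional event of Lemma 4 negligible, so assume (8).

In (a), each $\xi_i$ with $i\in A$ reaches $h-1$. These events are independent. The martingale maximal inequality bounds their probabilities by $e^{-\kappa_i^-(h-1)}$.

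In (b), $z_i\ge1$ and $z_ie^{\xi_i(\rho_{i,t})}\le2e^{-h}$. Since $\xi_i$ increases between arrivals, $n_i=N_i(t)$ lies in $[1,h^2+2]$. Let $\sigma_{i,n}$ be the $n$-th arrival time. The same upper bound on $z_ie^{\xi_i}$ holds throughout $[\sigma_{i,n_i},\rho_{i,t}]$, which has length at most $h^2+2$. Thus, for all $i,k\in A$,
$$e^{\xi_i(\sigma_{i,n_i})}\le2e^{-h},\qquad|z_iF_i(\sigma_{i,n_i})-z_kF_k(\sigma_{k,n_k})|\le6h^2e^{-h}.\tag{9}$$

Fix the integers $n_i$ and apply the climbing tilt to each process up to $\sigma_{i,n_i}$. On (9), the likelihood ratio $d\mathbb P/d\mathbb Q$ is at most $C\exp(-h\sum_{i\in A}\kappa_i^+)$.

Under $\mathbb Q$ the processes remain independent. We can write
$$F_i(\sigma_{i,n_i})=(e^{cE}-1)/c+e^{cE}U,$$
where $E$ is the exponential first arrival time and $U\ge0$ is independent of $E$. The derivative in $E$ is at least one. Hence $z_iF_i(\sigma_{i,n_i})$ has a density bounded uniformly in $n_i$ and $z_i\ge1$.

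Conditioning on one of these variables bounds the $\mathbb Q$-probability of (9) by $(Ch^2e^{-h})^{|A|-1}$. A union bound over the at most $(h^2+2)^K$ choices of $(n_i)$ proves (b). □

### B.2 Pairing level crossings

Fix $S>0$. Let $\mathcal X$ be the set of paths $x:[0,S]\to\mathbb R^K$ with $x(0)=0$, zero coordinate sum and $\eta M$-Lipschitz coordinates. It is compact in the uniform norm. Let $u(s)$ be the second-largest coordinate, and put $B(s)=\{i:x_i(s)\ge u(s)\}$. Call $x$ *admissible* if each $x_i$ is locally constant on $\{s:x_i(s)<u(s)\}$.

A Lipschitz function has derivative zero almost everywhere on its zero set. Almost every $s$ is therefore *regular*: $u$ and all $x_i$ are differentiable there, and $\dot x_i=\dot u$ whenever $x_i=u$.

Consider a regular time of an admissible path. If the two largest coordinates agree, the zero sum forces $\dot u=0$. Otherwise there is a unique leader $j(s)$, and the zero sum shows that its lead has derivative $-|B(s)|\dot u(s)$. Define
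$$w(s)=\begin{cases}\operatorname{up}(j(s),B(s)),&\dot u(s)>0,\\ \operatorname{dn}(j(s),B(s)),&\dot u(s)<0,\end{cases}\qquad \mathcal C(x)=\int_0^Sw(s)|\dot u(s)|\,ds,$$
with $w=0$ at all other times.

**Lemma 6.** *If $x$ is admissible and arm $a$ leads by at least $g>0$ at some time $s_1$, then $\mathcal C(x)\ge g\beta_a$.*

*Proof.* Definition (5) gives, for $j,k\in B$ with $|B|\ge2$,
$$0\le K\beta_k\le\operatorname{dn}(k,[K]),\qquad|B|(\beta_k-\beta_j)\le\operatorname{up}(j,B)+\operatorname{dn}(k,B).\tag{10}$$
The function $V=\sum_j\beta_j(x_j-\max_{i\ne j}x_i)_+$ is Lipschitz, with $V(0)=0$ and $V(s_1)\ge g\beta_a$. Almost everywhere, its derivative is $-\beta_{j(s)}|B(s)|\dot u(s)$ where the lead is positive, and zero elsewhere.

For almost every level $y$, the set $Z_y=\{s\le s_1:u(s)=y\}$ is finite, avoids the endpoints and consists of regular times with $\dot u\ne0$. This follows from the area formula for Lipschitz functions, which also gives
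$$V(s_1)=\int\sum_{s\in Z_y}-\operatorname{sign}(\dot u(s))\,|B(s)|\,\beta_{j(s)}\,dy,\qquad \mathcal C(x)\ge\int\sum_{s\in Z_y}w(s)\,dy.$$
We compare the two sums at such a level. Upcrossings and downcrossings alternate. On any interval where $u\ge y$, admissibility fixes each coordinate that is ever below $y$. The set $\{i:x_i\ge y\}$ is therefore constant on that interval. There are three cases.

- An upcrossing and the next downcrossing have the same set $B$. If their leaders are $j$ and $k$, they contribute $|B|(\beta_k-\beta_j)$ to the first sum. By (10), this is at most their contribution to the second.
- An initial unmatched downcrossing has $y<0$, so $B=[K]$. The first bound in (10) applies.
- A final unmatched upcrossing contributes a nonpositive amount to the first sum.

Hence $V(s_1)\le\mathcal C(x)$. □

### B.3 From paths to probabilities

**Proposition 7.** *For fixed $g,S>0$, as $L\to\infty$,*
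$$\mathbb P(\exists t:\Lambda_t\le SL,\ J_t=a,\ \gamma_t\ge gL)\le e^{-g\beta_aL+o(L)}.$$

*Proof.* Let $X^L$ interpolate the points $(\Lambda_t/L,(\theta_t-\theta_0)/L)$ linearly. By (6), its restriction to $[0,S]$ lies in $\mathcal X$. The stopping times $t(s)=\min\{t:\Lambda_t\ge sL\}$ satisfy $\theta_{t(s)}/L=X^L(s)+O(1/L)$. We bound the probability that $X^L$ lies in a small ball around a fixed $x\in\mathcal X$.

*Inadmissible paths.* There are $i$, $\delta>0$ and an interval $[s,s']$ on which $x_i\le u-2\delta$, with $|x_i(s')-x_i(s)|\ge2\delta$. If $X^L$ is close enough to $x$, then $p_{i,t}\le e^{-\delta L}q_t$ between $t(s)$ and $t(s')$. For large $L$, $\rho_i$ then increases by at most one while $\theta_i$ moves by at least $\delta L$. This requires at least $\delta L/(\eta M)-1$ pulls of arm $i$.

For every $v>0$, the process $\exp(vN_i(t)-(e^v-1)\rho_{i,t})$ is a supermartingale. Restarting it at $t(s)$ and taking $v$ large shows that the ball's probability decays faster than every exponential in $L$.

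*Admissible paths.* Fix $\delta\in(0,1/12)$. Let $s$ be a regular Lebesgue point of $w|\dot u|$ with $v=\dot u(s)\ne0$. Put $j=j(s)$ and $A=B(s)\setminus\{j\}$. For all small $r$, the functions $u$ and $x_i$, $i\in A$, stay within $\delta r|v|$ of their common tangent line on $[s,s+r]$. Also
$$r|v|w(s)\ge\int_s^{s+r}w|\dot u|-\delta r.$$

Set $y=(u(s)+2\delta rv)L$ and $h=(1-4\delta)r|v|L$. Suppose that $\|X^L-x\|_\infty<\delta r|v|/2$ and $L$ is large, and restart the process and its clocks at $t(s)$. If $v>0$, the arms of $A$ pass from at most $y$ to at least $y+h$ by time $t(s+r)$. If $v<0$, they pass from at least $y$ to at most $y-h$.

The time $t(s+r)$ is quiet, for the following reasons.

- Arm $j$ has a positive lead in $x(s)$, so $\theta_j\ge y+Gh$ throughout when $r$ is small.
- The second-largest logit and all logits in $A$ stay within $3h/2$ of $y$.
- The activity clock increases by at most $rL+2\le h^2$.
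- By (7), $\tau$ increases by at most $e^{3h/2}h^2\le e^{2h}$.

Lemma 5 bounds the conditional probability of this passage by $\exp(-(1-4\delta)r|v|w(s)L+o(L))$.

By Vitali's covering theorem, finitely many disjoint intervals of this kind cover $\{\dot u\ne0\}$ up to measure $\delta$. The strong Markov property multiplies their bounds. Since $w$ is bounded, some ball around $x$ has probability at most $\exp(-(\mathcal C(x)-C\delta)L+o(L))$.

*Compactness.* Fix $g'\in(0,g)$. For large $L$, the event in the proposition puts $X^L$ in the compact set of paths on which $a$ attains a lead of at least $g'$. Cover this set by finitely many of the balls above and apply Lemma 6. Then let $\delta\downarrow0$ and $g'\uparrow g$. □

## C Realizing a route

Put $G'=G+2K$. In C.1 and C.2, $h$ is large and the initial state satisfies
$$\max_{i\ne j}\theta_{i,0}\le y,\qquad\theta_{j,0}\ge y+G'h.\tag{11}$$

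### C.1 Transfer from the Poisson model

**Lemma 8.** *Consider an outcome outside the exceptional event of Lemma 4. Suppose that $0<\tau^*\le e^{2h}$ and $0\le\rho_i^-<\rho_i^+$ satisfy, for every $i\ne j$,*
$$z_iF_i(\rho_i^-)+e^{-h}\le\tau^*\le z_iF_i(\rho_i^+)-e^{-h},$$
$$\rho_i^++\Pi_i(\rho_i^+)\le h^{3/2},\qquad\inf_{[0,\rho_i^+]}\xi_i\ge-3h/2.$$
*Then $t^*=\inf\{t:\tau_t\ge\tau^*\}$ is finite and quiet, $\Lambda_{t^*}\le h^2$, and $\rho_{i,t^*}\in[\rho_i^-,\rho_i^+]$.*

*Proof.* Let $t\le t^*$ be quiet. Then $\tau_t\le\tau^*+e^{-Gh}$, so (8) gives $\rho_{i,t}<\rho_i^+$. No rival has therefore risen by more than $2h$, and the zero sum gives $\theta_{j,t}\ge y+Gh$. Moreover,
$$\Lambda_t=\sum_{i\ne j}(\rho_{i,t}+N_i(t))\le Kh^{3/2}\le h^2.$$
If $t<t^*$, it follows that $t+1$ is quiet. This induction must end because $\Lambda_\infty=\infty$. At $t^*$, (8) also gives $\rho_{i,t^*}\ge\rho_i^-$. □

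### C.2 One descent and one joint climb

**Lemma 9.** *There are constants $b,C$ for which the following hold under (11).*

*(a) With probability at least $C^{-1}\exp\big(-\sum_{i<j}\kappa_{ij}(\theta_{i,0}-y+h)_+\big)$, there is a time $t$ with $\Lambda_t\le h^2$ and*
$$\theta_{i,t}\le y-h,\qquad|\theta_{i,t}-\min\{\theta_{i,0},y-h\}|\le b\qquad(i\ne j).$$

*(b) Let $A\subseteq[K]\setminus\{j\}$ be nonempty, let $B=A\cup\{j\}$, and suppose $\theta_{i,0}\ge y-b$ on $A$. With probability at least $C^{-1}e^{-h\operatorname{up}(j,B)}$, there is a time $t$ with $\Lambda_t\le h^2$ and*
$$\theta_{i,t}\in[y+h-b,y+h]\quad(i\in A),\qquad|\theta_{i,t}-\theta_{i,0}|\le C\quad(i\notin B).$$

*Proof.* In each case we construct a Poisson event with the stated probability on which Lemma 8 applies. By the choice of $G$, removing the exceptional event loses at most half of that probability.

*(a) Descent.* Let $h_i=(\theta_{i,0}-y+h+1)_+\le h+1$, and let $\rho_i^-$ be the first time that $\xi_i\ge h_i$.

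Under the descending tilt, $\xi_i$ has positive mean and bounded jumps. Its expected time in a unit interval is bounded uniformly over intervals, by the strong Markov property and a Chernoff bound. Summing over the intervals below $h_i$ gives $\mathbb E_{\mathbb Q}F_i(\rho_i^-)\le Ce^{h_i}$. Markov's inequality and the strong law now give a constant $C_1$ such that
$$F_i(\rho_i^-)\le C_1e^{h_i},\qquad\rho_i^-+\Pi_i(\rho_i^-)\le\tfrac12h^{3/2},\qquad\inf_{[0,\rho_i^-]}\xi_i\ge-h$$
holds with $\mathbb Q$-probability at least $1/2$. The overshoot is at most $\eta M$, so the original probability is at least $C^{-1}e^{-\kappa_i^-h_i}$.

Put $\rho_i^+=\rho_i^-+C_1+2$ and require no arrival in $(\rho_i^-,\rho_i^+]$. This costs a constant factor. We have $z_iF_i(\rho_i^-)\le C_1e^{h+1}$, since $\rho_i^-=0$ when $h_i=0$. Also $z_ie^{\xi_i}\ge e^{h+1}$ on $[\rho_i^-,\rho_i^+]$. Lemma 8 therefore applies with $\tau^*=(C_1+1)e^{h+1}$.

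At time $t^*$, $\xi_i(\rho_{i,t^*})-h_i\in[0,\eta M+c(C_1+2)]$. By (8) and independence across arms, (a) holds for every $b\ge2+\eta M+c(C_1+2)$.

*(b) Climb.* For $i\in A$, let $E_i$ be the first arrival time, and set
$$\zeta_i=z_ie^{cE_i},\qquad\xi_i'(\rho)=\xi_i(E_i+\rho)-cE_i.$$
The process $\xi_i'$, together with its arrivals, is independent of $E_i$. It starts in $[-\eta M,\eta M]$ and has the same increments in law as $\xi_i$. Let $\sigma_i$ be the first time that $\xi_i'\le-h-b+1+\eta M$. Then
$$\xi_i'(\sigma_i)+h+b\in[1,1+\eta M].$$
Put $\alpha_i=1+c\int_0^{\sigma_i}e^{\xi_i'}$.

Under the climbing tilt, $\int_0^\infty e^{\xi_i'}<\infty$ almost surely. Hence there is a constant $\alpha$, independent of $b$ and $h$, such that for large $h$ the following event has tilted probability at least $1/2$: $\alpha_i\le\alpha$, and $\sigma_i$ plus the number of arrivals up to $\sigma_i$ is at most $h^{3/2}/2$. Its original probability is at least $C^{-1}e^{-\kappa_i^+h}$.

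Now fix $b\ge\log(3\alpha)+2+\eta M+2c$, large enough for (a) as well. Put $\rho_i^-=E_i+\sigma_i$ and $\rho_i^+=\rho_i^-+2$. Require no arrival between these times, at the cost of a constant factor. So far nothing has been required of $E_i$.

We use the $E_i$ to synchronize the arms. Direct integration gives
$$z_iF_i(\rho_i^-)=(\alpha_i\zeta_i-z_i)/c.$$
Let $W=[\alpha e^b/c,\,2\alpha e^b/c]$. Since $z_i\in[1,e^b]$ and $\alpha_i\in[1,\alpha]$, every value in $W$ corresponds to some $\zeta_i\in[e^b,3\alpha e^b]$. On that range, the density $c^{-1}z_i^{1/c}\zeta^{-1-1/c}$ of $\zeta_i$ is bounded below.

Conditionally on the processes $\xi_i'$, the variables $z_iF_i(\rho_i^-)$ are thus independent, with densities at least $1/C$ on $W$. Take at least $e^h/C$ disjoint cells of length $e^{-h}$ in $W$. All $|A|$ variables fall in a common cell with conditional probability at least $C^{-1}e^{-(|A|-1)h}$. Let $\tau^*$ exceed the right endpoint of that cell by $e^{-h}$.

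On this event the $E_i$ are bounded by a constant, and
$$e^{1-h}\le z_ie^{\xi_i}\le3\alpha e^{1+\eta M+2c-h}\qquad\text{on }[\rho_i^-,\rho_i^+].\tag{12}$$
In particular, $z_iF_i(\rho_i^+)\ge\tau^*-2e^{-h}+2e^{1-h}\ge\tau^*+e^{-h}$. Also $\xi_i\ge-h-b$ up to $\rho_i^+$.

For $i\notin B$, take $\rho_i^-=0$ and $\rho_i^+=\sup W+2$, and require no arrival up to $\rho_i^+$. This has constant probability and gives $z_iF_i(\rho_i^+)\ge\rho_i^+\ge\tau^*+e^{-h}$.

Lemma 8 now applies, and (8) and (12) give the stated final positions. Multiplying the probabilities proves (b). □

### C.3 Assembling the layers

**Proposition 10.** *With probability at least $n^{-\beta_a-o(1)}$, the first $n^{1+o(1)}$ rounds contain $n$ rounds in which arm $a$ both leads and is pulled.*

*Proof.* Let $R\to\infty$ and $h=\log\log R$. Call a state *settled at $j$* if all rivals of $j$ lie in $[y-b,y]$, for some $y\le-R$ with $y=-R-o(R)$. We join three kinds of move by the strong Markov property. Each application of Lemma 9 ends at the first time its conclusion holds. There will be $O(R/h)$ applications, so their constant factors contribute only $e^{-o(R)}$.

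*Overtaking.* Suppose that $\theta_k$ is within $O(h)$ of the largest logit. Require repeated pulls of $k$ with reward at least $\mu_k$, until $k$ leads by $G'h$. Each such round has probability at least $e^{-O(h)}$. It raises $\theta_k$ by at least $\eta\mu_ke^{-G'h}/2$ and lowers every other logit. The move takes at most $e^{O(h)}=(\log R)^{O(1)}$ rounds. It has probability $e^{-o(R)}$ and changes each logit by $o(R)$.

*Descending.* Start from a state $\theta$ in which $k$ leads by at least $G'h$, all logits are at least $-R-o(R)$, and the largest rival logit $y_0$ exceeds $-R$. Apply Lemma 9(a) at the levels $y_l=y_0-lh$. Condition (11) persists because $\theta_k$ falls by at most $Kb\le h$ in one application.

By induction, after $l$ applications each rival $i$ lies between $\min\{\theta_i-lb,\,y_l-b\}$ and $y_l$. Stop at the first $l$ with $y_l\le\min\{-R,\,\min_i\theta_i-lb\}$. Then $l=O(R/h)$ and the state is settled at $k$.

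In each application, the height charged to arm $i$ is at most its actual decrease plus $b$. These charges telescope along every successful sequence of states. The move therefore has probability at least
$$\exp\Big(-\sum_{i<k}\kappa_{ik}(\theta_i+R)-o(R)\Big).\tag{13}$$

*Climbing.* Start from a state settled at $j$, and fix $B\ni j$ with $|B|\ge2$. Apply Lemma 9(b), raising $y$ by $h$ each time, for as long as $\theta_j\ge y+G'h$. Initially $\theta_j-y=KR+o(R)$, and each application reduces this difference by $|B|h+O(1)$.

At the end, the logits in $B$ are within $O(h)$ of one another and equal $-R+KR/|B|+o(R)$. All other logits equal $-R+o(R)$. The move has probability at least
$$\exp\big(-KR\operatorname{up}(j,B)/|B|-o(R)\big).\tag{14}$$

*Following the route.* Take a route and sets $B$ that attain (5). Let $a_0$ overtake from $\theta_0$, and then descend. By (13), this settles at $a_0$ with probability at least $e^{-KR\ell_{a_0}/\eta-o(R)}$.

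For a transition $j\to k$, climb with its set $B$, let $k$ overtake, and descend. By (13) and (14), this has probability at least $e^{-KR\chi_{jk}-o(R)}$. We thus settle at $a$ with probability at least $e^{-KR\beta_a-o(R)}$.

Within one application of Lemma 9, logits move by at most $\eta Mh^2$. All logits therefore stay above $-R-o(R)$ throughout, so $q_t\ge e^{-KR-o(R)}$. The total activity clock is $e^{o(R)}$. Hence the construction takes at most $e^{KR+o(R)}$ rounds.

*Staying trapped.* The final lead is at least $KR$. While it remains at least $KR-1$, we have $q_t\le Ke^{1-KR}$, and a pull of $a$ changes the lead by at most $2\eta Mq_t$. For a small constant $c_0>0$, arm $a$ therefore leads and is pulled in each of the next $\lfloor c_0e^{KR}\rfloor$ rounds with probability at least $1/2$. Choose $R$ so that $c_0e^{KR}=n$. □

## D Proofs of the theorems

### D.1 Comparing the two shortest paths

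For $\lambda>0$, the value $\phi_{1k}(-\lambda)$ is strictly decreasing in $k$. Hence $\lambda_{1k}$ is strictly increasing in $k$. A route to $a>1$ pays at least $\lambda_{1k}/K$ in (4) to reach its first suboptimal arm $k$. If $k=2<a$, it must later make a relapse of positive cost. This gives $\eta_2=\lambda_{12}/K<\eta_a$ for $a\ge3$. Transitions to better arms are free, so $\eta_a$ is nondecreasing in $a$.

Let $f(z)=\min\{z,\,1+2(z-1)/K\}$ for $z\ge0$. This function is increasing and concave with $f(0)=0$, hence subadditive. For $j<k$ and $z=d_{jk}/\eta$, a set $B\supseteq\{j,k\}$ costs at least $1+2(z-1)/|B|\ge f(z)$ in (5). The set $\{j,k\}$ costs exactly $z$. For $j>k$, $\chi_{jk}=d_{jk}=0$. Summing along routes gives
$$f(\eta_a/\eta)\le\beta_a\le\eta_a/\eta.\tag{15}$$
Thus, for $a>1$, we always have $\beta_a>0$. Moreover, $\beta_a=\eta_a/\eta$ when $\eta\ge\eta_a$, and $\beta_a>1$ when $\eta<\eta_a$.

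### D.2 Late changes of leader

We claim that, for some $\varepsilon_0>0$ and all large $T$,
$$\mathbb P(J_t\ne1\text{ for some }t\ge T)\le T^{-\varepsilon_0}.\tag{16}$$
Let $t_1$ be the first time with $\gamma_t\ge\frac12\log T$. If $\Lambda_T\le S\log T$, then some $t<T$ has $q_t\le S(\log T)/T$, so $t_1<T$. By Lemma 3, Proposition 7 and positivity of $\beta_2,\dots,\beta_K$, we have $t_1<T$ and $J_{t_1}=1$ outside an event of polynomially small probability.

While $p_{1,t}\ge2/3$, the increment of $\theta_{1,t}-\theta_{i,t}$ has conditional mean at least
$$\eta(p_{1,t}-p_{i,t})(\mu_1-p_t\cdot\mu)\ge\eta\Delta_2q_t/3.$$
It is bounded and has second moment $O(q_t)$. For small $\nu>0$, the process $\sum_{i>1}e^{\nu(\theta_{i,t}-\theta_{1,t})}$ is therefore a supermartingale from $t_1$ until $p_{1,t}<2/3$. It starts below $KT^{-\nu/2}$ and is at least $(2K)^{-\nu}$ at that exit. The maximal inequality proves (16).

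### D.3 Tails, moments and ceilings

*Proof of Theorem 2.* Fix an integer $k\ge\beta_a/\varepsilon_0$ and set $T=n^k$. Suppose that arm $a$ leads in $n$ of the first $T$ rounds and that $\Lambda_T\le S\log T$. By (6), its lead in one of those rounds is at least $\log n-O(\log\log n)$. Proposition 7 with $L=\log n$ and $g\uparrow1$ bounds the probability of this by $n^{-\beta_a+o(1)}$.

Lemma 3 with large $S$ and the bound (16) control the remaining events. Hence $\mathbb P(D_a\ge n)\le n^{-\beta_a+o(1)}$. Proposition 10 gives the matching lower bound.

Every pull of $a$ occurs either while $a$ leads or in a round that adds at least one to $\Lambda$. Therefore
$$N_a(T)\le\Lambda_T+\min\{D_a,T\}.\tag{17}$$
Integrating the tail of $D_a$ and using Lemma 3 gives $\mathbb E[N_a(T)^m]\le T^{(m-\beta_a)_++o(1)}$.

For $m>\beta_a$, apply Proposition 10 with $n=\lceil T^g\rceil$, $g<1$, and let $g\uparrow1$. This gives the matching lower bound. For $m\le\beta_a$, it suffices that $\mathbb E[N_a(T)^m]\ge p_{a,0}>0$.

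If $m<m'<\beta_a$, then (17) bounds the $m'$-th moment of $N_a(T)/\log T$ uniformly in $T\ge2$. The $m$-th powers are thus uniformly integrable, and the almost-sure limit (3) holds in $L^m$. □

*Proof of Theorem 1.* The ordering of the ceilings was proved in D.1. Parts 1 and 2 follow from (15) and Theorem 2 with $m=1$. □
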